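# A Short Proof of Estimation Consistency for the Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\ell_2$-consistency theorem of Liu and Zhang (2009) for the group Lasso. We minimize the group Lasso objective over small models only, and show that the restriction is not binding. The eigenvalue assumption is then applied only to sparse vectors, so no cone condition, restricted eigenvalue lemma or solution path is needed. The same argument proves that the solution is unique and bounds the number of selected variables. The printed assumption of Liu and Zhang lacks a group-size factor that their proof uses. We prove the theorem under the assumption they use. We also show that the printed version suffices for groups of comparable size, but not in general.

## 1 Introduction

The group Lasso (Yuan and Lin, 2006) is a standard method for high-dimensional regression with grouped predictors. Like the Lasso, it may estimate the coefficients well even when it selects the wrong model. Meinshausen and Yu (2009) proved such a result for the Lasso under a condition on the sparse eigenvalues of the design, and Liu and Zhang (2009) carried it over to groups whose number and size grow with the sample. Both proofs separate bias from variance. The bias is bounded by sorting its entries, and the variance by following the solution as the noise is switched on.

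The underlying difficulty is that the assumption concerns sparse vectors, while the estimation error is not known beforehand to be sparse. The shortest route we know in the literature places the error in a cone and then transfers the eigenvalue bound from sparse vectors to that cone. The transfer is proved by sorting and splitting the vector (Bickel et al., 2009) or by random sampling (Oliveira, 2013). Huang and Zhang (2010) and Lounici et al. (2011) develop the cone approach for groups. A further counting argument bounds the number of selected variables.

In this paper we remove both the cone and the transfer. We take the vector with the smallest objective value among all small models. It is sparse by construction, so its error bound is immediate. The counting argument then shows that every group at which optimality could fail fits into one small model, over which the vector is already optimal. Hence it is the group Lasso solution. This is Lemma 1, and the theorem of Liu and Zhang (Theorem 1 below) follows by a Gaussian tail bound. Section 4 settles two points about the wording of their hypotheses.

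Several ingredients come from earlier work. Our error and counting inequalities are standard; compare Lemma 3.1 of Lounici et al. (2011). Foucart (2022) also applies the count to subsets of the support, after establishing a null space property. The uniqueness step is the usual one (see Tibshirani, 2013). Conclusions of the same shape as Lemma 1 were obtained, by longer arguments, by Zhang and Huang (2008) for the Lasso and by Wei and Huang (2010) for groups.

The closest method is the primal-dual witness of Wainwright (2009), which solves the problem on the true support and checks optimality elsewhere using an irrepresentable condition. We optimize over the support as well, which makes that condition unnecessary. The Lasso with a cap on its support is studied as an estimator in its own right by R. Y. Zhang (2026). The principle that an unsaturated cap certifies global optimality is familiar from low-rank optimization (Burer and Monteiro, 2003). Our contribution is to use this principle in place of the transfer step.

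## 2 The Group Lasso

We observe $Y=X\beta+\epsilon$, where $X$ is a fixed $n\times m_n$ matrix and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. Throughout, $\|\cdot\|$ is the Euclidean norm, and each column of $X$ has norm $\sqrt n$. The columns form $p_n$ groups $X_1,\dots,X_{p_n}$ of sizes $d_1,\dots,d_{p_n}$, and a vector $b\in\mathbf R^{m_n}$ has corresponding blocks $b_j$. Like Liu and Zhang, we work in the regime $p_n\gg n$, that is, $p_n/n\to\infty$.

Write $S(b)=\{j:b_j\ne0\}$, and put
$$S=S(\beta),\qquad s_n=|S|\ge1,\qquad \bar d_n=\max_j d_j .$$
For a set $T$ of groups, $X_T$ is the corresponding submatrix and $d(T)=\sum_{j\in T}d_j$. We say that $b$ is supported on $T$ if $S(b)\subseteq T$. The subscript $n$ is dropped when convenient.

For $\lambda>0$, a group Lasso solution $\widehat\beta$ is a minimizer of
$$F(b)=\frac12\|Y-Xb\|^2+\lambda\sum_{j=1}^{p_n}\sqrt{d_j}\,\|b_j\|. \tag{1}$$
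We need only the familiar optimality conditions.

**Proposition 1** *Let $b$ be supported on $T$, with residual $r=Y-Xb$. Then $b$ minimizes $F$ among vectors supported on $T$ if and only if every $j\in T$ satisfies*
$$\|X_j^Tr\|\le\lambda\sqrt{d_j}\qquad\text{and}\qquad b_j^TX_j^Tr=\lambda\sqrt{d_j}\,\|b_j\|. \tag{2}$$
*Moreover, all group Lasso solutions have the same residual.*

**Proof:** The subgradients of the norm at $b_j$ are the vectors $z$ with $\|z\|\le1$ and $b_j^Tz=\|b_j\|$. So (2) says that zero is a subgradient of the restricted convex objective. If two solutions had different residuals, their midpoint would have a smaller value of $F$, since the squared norm is strictly convex. Q.E.D.

Note that (2) forces $\|X_j^Tr\|=\lambda\sqrt{d_j}$ whenever $b_j\neq0$.

## 3 $\ell_2$-Consistency of the Group Lasso

This section contains the main theorem and its proof. Let $C=X^TX/n$.

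**Definition 1** *For $t\ge1$, let $\phi_{\min}(t)$ and $\phi_{\max}(t)$ be the smallest and largest values of $v^TCv$ over unit vectors $v$ with at most $t$ nonzero entries. Put $\phi_{\max}=\phi_{\max}((s_n+n)\bar d_n)$.*

Since $C$ has unit diagonal, $\phi_{\min}(t)\le1\le\phi_{\max}(t)$.

**Assumption 1** *For some positive sequence $e_n$,*
$$\liminf_{n\to\infty}\frac{e_n\,\phi_{\min}(e_n^2s_n\bar d_n)}{\phi_{\max}}\ge18 .$$

This is the condition that Liu and Zhang use just after their equation (11). We write it as a ratio, following Meinshausen and Yu, because $\phi_{\max}$ depends on $n$. Their displayed assumption omits $\bar d_n$; that version is treated in Section 4.2.

**Theorem 1 (Convergence in $\ell_2$-norm)** *Let Assumption 1 hold and let $\lambda_n\asymp\sigma e_n\sqrt{n\log m_n}$. There is a constant $M$ such that, with probability tending to 1, the group Lasso solution is unique, selects at most $e_ns_n\bar d_n$ variables, and satisfies*
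$$\|\widehat\beta-\beta\|^2\le M\,\frac{s_n\bar d_n\log m_n}{n}\,\frac{e_n^2}{\phi_{\min}^2(e_n^2s_n\bar d_n)}. \tag{3}$$

By uniqueness, this covers the particular solution considered by Liu and Zhang.

**Proof:** Put $k=s_n\bar d_n$, so that $d(S)\le k$ and every $d_j\le k$. The main step is deterministic.

**Lemma 1** *Let $K\ge1$, $\kappa=\phi_{\min}(K)>0$ and $\rho=\phi_{\max}(K)$. Suppose that*
$$K\ge\Big(1+\frac{9\rho}{\kappa}\Big)k\qquad\text{and}\qquad \|X_j^T\epsilon\|\le\frac{\lambda\sqrt{d_j}}2\ \text{ for all } j. \tag{4}$$
*Then the group Lasso solution is unique, and*
$$\|\widehat\beta-\beta\|\le\frac{3\lambda\sqrt k}{2n\kappa},\qquad d(S(\widehat\beta))\le\frac{9\rho k}{\kappa}.$$

**Proof:** Call a set $T$ of groups *small* if $T\supseteq S$ and $d(T)\le K$. Let $b$ minimize $F$ among all vectors supported on some small set. Such a $b$ exists because these vectors form a nonempty finite union of subspaces and $F$ is continuous and coercive. By Proposition 1, condition (2) holds on every small set that supports $b$. Put $\delta=b-\beta$ and $r=Y-Xb$, so that $X\delta=\epsilon-r$.

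*The error of $b$.* The small set $S\cup S(b)$ supports both $b$ and $\delta$, and
$$\|X\delta\|^2=\sum_{j\in S\cup S(b)}\delta_j^TX_j^T(\epsilon-r).$$
By (2) and (4), a term with $j\in S$ is at most $\frac32\lambda\sqrt{d_j}\|\delta_j\|$. A term with $j\notin S$ has $\delta_j=b_j$ and is at most $(\frac12-1)\lambda\sqrt{d_j}\|b_j\|\le0$. Cauchy–Schwarz now gives $n\kappa\|\delta\|^2\le\|X\delta\|^2\le\frac32\lambda\sqrt k\,\|\delta\|$. Hence
$$\|\delta\|\le\frac{3\lambda\sqrt k}{2n\kappa},\qquad\|X\delta\|^2\le\frac{9\lambda^2k}{4n\kappa}. \tag{5}$$

*The count.* Let $E=\{j:\|X_j^Tr\|\ge\lambda\sqrt{d_j}\}$. This set contains $S(b)$ by (2), and each $j\in E$ has $\|X_j^TX\delta\|\ge\lambda\sqrt{d_j}/2$ by (4). Thus every $U\subseteq E$ with $d(U)\le K$ satisfies
$$d(U)\le\frac4{\lambda^2}\|X_U^TX\delta\|^2\le\frac{4n\rho}{\lambda^2}\|X\delta\|^2\le\frac{9\rho k}\kappa\le K-k. \tag{6}$$
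Such a $U$ therefore always has room for one more group. Adding the groups of $E$ one at a time, starting from the empty set, shows that (6) holds for $U=E$.

*The restriction is not binding.* The set $S\cup E$ is small by (6), and it supports $b$, so (2) holds on $E$. Outside $E$ we have $b_j=0$ and $\|X_j^Tr\|<\lambda\sqrt{d_j}$, so (2) holds there too. Hence $b$ is a group Lasso solution. Every solution has residual $r$, and so is supported on $E$ by (2). Since $\kappa>0$, the matrix $X_E$ is injective, and every solution equals $b$. Q.E.D.

It remains to check (4), which we do with $K=e_nk$. For large $n$, Assumption 1 gives $e_n\phi_{\min}(e_n^2k)\ge10\phi_{\max}$. This forces $e_n\ge10$, so $\kappa\ge\phi_{\min}(e_n^2k)$ and
$$e_n\kappa\ge10\phi_{\max}. \tag{7}$$
As $\kappa>0$, any set of at most $K$ columns is linearly independent and so has at most $n$ members. Thus $\rho\le\phi_{\max}$, and $e_n\ge10\rho/\kappa\ge1+9\rho/\kappa$. This is the first half of (4).

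For the second half, write $\lambda_n=c_n\sigma e_n\sqrt{n\log m_n}$ with $0<c_-\le c_n\le c_+$. Each entry of $X^T\epsilon$ is $\mathcal N(0,n\sigma^2)$. By the Gaussian tail bound and a union bound, all entries are at most $\sigma\sqrt{2n\log m_n}$ in absolute value with probability at least $1-(\pi\log m_n)^{-1/2}$. On this event the second half of (4) holds as soon as $c_-e_n\ge\sqrt8$. If $c_-\ge0.3$, this follows from $e_n\ge10$. For smaller $c_-$ it holds for large $n$, since $e_n\ge10\phi_{\max}\to\infty$ by Lemma 2 below.

Lemma 1 now gives uniqueness, at most $K$ selected variables, and
$$\|\widehat\beta-\beta\|^2\le\frac{9c_+^2\sigma^2}4\,\frac{s_n\bar d_n\log m_n}{n}\,\frac{e_n^2}{\phi_{\min}^2(e_ns_n\bar d_n)}. \tag{8}$$
Since $e_n\ge1$, this implies (3) with $M=9c_+^2\sigma^2/4$. Q.E.D.

**Remark 1** *The bound (8) involves an eigenvalue of order $e_ns_n\bar d_n$, where Liu and Zhang have $e_n^2s_n\bar d_n$. Their bound on the number of selected variables (their Lemma 6) improves by the same factor $e_n$. The group sizes are arbitrary, and we never need to construct a solution with at most $n$ active groups.*

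## 4 Scope of the Main Result

### 4.1 Small Constants in the Tuning Parameter

Lemma 6 of Liu and Zhang requires $c_-\ge1$, and in that range Section 3 is complete without this subsection. Their theorem, however, is stated with $\asymp$, which permits any $c_->0$. The following observation covers the remaining values, because $\phi_{\max}\ge\phi_{\max}(n)$ and $m_n\ge p_n$.

**Lemma 2** *If $m_n/n\to\infty$, then $\phi_{\max}(n)\to\infty$.*

**Proof:** Put $\phi=\phi_{\max}(n)$ and let $g\sim\mathcal N(0,I_n)$. The entries $z_i$ of $X^Tg/\sqrt n$ are standard normal, and the squares of any $n$ of them sum to at most $\phi\|g\|^2$. So when $\|g\|^2\le2n$, fewer than $n$ indices have $z_i^2>2\phi$. Taking the expected fraction of such indices and using Chebyshev's inequality, we get
$$\mathbf P(z_1^2>2\phi)\le\frac n{m_n}+\mathbf P(\|g\|^2>2n)\le\frac n{m_n}+\frac2n\to0 .$$
Hence $\phi\to\infty$. Q.E.D.

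### 4.2 The Assumption as Printed

The assumption displayed by Liu and Zhang is, in ratio form,
$$\liminf_{n\to\infty}\frac{e_n\,\phi_{\min}(e_n^2s_n)}{\phi_{\max}}\ge18. \tag{9}$$
This is weaker than the condition their proof uses. Our argument covers it whenever $m_n\ge n\bar d_n$. Since $p_n/n\to\infty$, that includes equal group sizes, and more generally any bounded ratio of the largest size to the average size.

**Corollary 1** *If $m_n\ge n\bar d_n$ for large $n$, then Theorem 1 and the bound (8) hold with (9) in place of Assumption 1. The right side of (3) is read as $+\infty$ if its denominator vanishes.*

**Proof:** A principal submatrix of $C$ of order $n\bar d_n$ has trace $n\bar d_n$ and rank at most $n$. Hence $\phi_{\max}\ge\bar d_n$. For large $n$, (9) then gives $e_n\ge\bar d_n$, so that $K=e_ns_n\bar d_n\le e_n^2s_n$. Thus (9) implies (7), from which the rest of the proof of Theorem 1 follows. Q.E.D.

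With no condition on the group sizes, the theorem under (9) is false. The factor $\bar d_n$ in Assumption 1 therefore cannot simply be dropped.

**Proposition 2** *There is a sequence of models with centered, standardized columns, $p_n/n\to\infty$, $s_n=1$ and $\bar d_n=o(n)$, such that (9) holds but, for every $M$, every group Lasso solution violates (3) with probability tending to 1.*

**Proof:** Let $L=\lceil\log n\rceil$ and $d=\lfloor\sqrt n\rfloor$. We choose the columns of $X/\sqrt n$ on the unit sphere of the hyperplane $H\subset\mathbf R^n$ of centered vectors. The first group consists of $d$ vectors with pairwise inner products $-1/(d-1)$, which sum to zero. The other groups are single columns, taken from $L$ independent, uniformly random orthonormal bases of $H$. The largest eigenvalue of $C$ is then at most $L+2$.

The inner product of a uniform unit vector in $H$ with a fixed one exceeds $u$ in absolute value with probability at most $2\exp(-(n-1)u^2/2)$ (Ball, 1997, Lemma 2.2). By a union bound, for large $n$ we can fix bases for which all off-diagonal entries of $C$ are at most $n^{-1/3}$ in absolute value.

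Now perturb the columns on the sphere so that any $n-1$ of them are linearly independent. If the perturbation is small enough, then:

- $\phi_{\max}\le L+3$;
- the off-diagonal entries of $C$ are at most $2n^{-1/3}$ in absolute value;
- $X_1\mathbf 1=Xv$ for some $v$ supported on the single columns with $\|v\|_{\ell_1}\le1$.

Take $e_n=20(L+3)$. Gershgorin's theorem gives $\phi_{\min}(e_n^2)\ge1-2e_n^2n^{-1/3}\to1$, so (9) holds with $s_n=1$. Also $e_n^2d\le n-1$ for large $n$, so the right side of (3) is finite.

Let $\beta_1=t\mathbf 1$ with $t>0$, and let the other blocks vanish. Since $X\beta=X(tv)$, every solution satisfies
$$\lambda\|\widehat\beta_1\|\le F(\widehat\beta)\le F(tv)\le\tfrac12\|\epsilon\|^2+\lambda t .$$
Consequently $\|\widehat\beta-\beta\|\ge t(\sqrt d-1)-\|\epsilon\|^2/(2\lambda)$. Neither the last term nor the right side of (3) depends on $t$. Letting $t=t_n$ grow fast enough proves the claim. Q.E.D.
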